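# One Sample Is Worth One Step: Sample Complexity Lower Bounds That Survive Vanishing Gradient and Hessian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods based on a Linear Minimization Oracle (LMO) take a gradient, and possibly a Hessian-vector product, from each sample and then discard it. Their guarantees contain a noise term and an optimization term. The second is usually regarded as a cost of computation, which an algorithm could avoid paying in data by reusing accurate samples. We show that it is also a cost in data, in the dimension-free worst case under pointwise bounds on the noise.

Our main result converts any robust zero-chain, the standard device behind iteration lower bounds, into a learning problem in which $n$ completely revealed sample losses uncover at most $n$ links. The population loss is unchanged, and the noise added to values, gradients and Hessians is sub-Gaussian and arbitrarily small. Hence, at every positive noise level, finding an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$ requires $\Omega(\Delta L/\epsilon^2)$ samples, whatever the computation. For this class we determine the sample complexity up to absolute constants, in the Euclidean and spectral norms, and one pass of an LMO-based method attains it. For convex population losses with possibly nonconvex samples, Nesterov's $1/n^2$ lower bound also holds in the number of samples.

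## 1 Introduction

Optimizers such as Muon and Scion combine momentum with a linear minimization step over a norm ball (Jordan et al., 2024; Pethick et al., 2025; Kovalev, 2025). With Polyak momentum, the gradient norm decreases as $\mathcal O(1/K^{1/4})$ after $K$ samples. Khirirat et al. (2025) obtained $\mathcal O(1/K^{1/3})$ in arbitrary norms by also taking one Hessian-vector product from each sample.

A sample contains much more than this. One could compute its full Hessian, solve a subproblem on it, or return to it over many epochs. Oracle lower bounds do not say whether this saves data, because they either restrict access to a sample or charge for every evaluation.

Such savings look most likely when the noise is small. Complexity bounds typically have the form

$$
\underbrace{\frac{\Delta L}{\epsilon^2}}_{\text{optimization term}}+\ \underbrace{\frac{\sigma_g^2}{\epsilon^2}+\frac{\Delta\sigma_g\sigma_H}{\epsilon^3}}_{\text{noise terms}},
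$$

where $\sigma_g$ and $\sigma_H$ measure the gradient and Hessian noise. As the noise tends to zero, a sample agrees with the population loss to second order at any given point, yet the method still draws a new one at every step. For convex sample losses this is indeed wasteful. Foster et al. (2019) showed that reuse reduces the dependence on $L$ to a polylogarithm, and asked whether their analysis needs the samples to be convex.

We show that, without such structure, the optimization term cannot be removed. On the hard instances of oracle complexity, an entire sample function is worth no more than one oracle call.

## 2 Contributions

We study estimators that see $n$ sample losses in full and have unlimited computation. All lower bounds concern sufficiently high dimension and noise that is bounded at each fixed point.

First, we prove a transfer theorem (Theorem 1). It applies to every deterministic or probabilistic zero-chain in the sense of Definition 1. It keeps the population loss, adds arbitrarily little noise, and loses no factor in the number of links that can be discovered.

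Second, we determine the sample complexity of smooth nonconvex problems up to absolute constants, for all positive noise levels, in the Euclidean and spectral norms (Theorem 2). Every term in the guarantee of tuned LMO-based momentum is necessary. With an $M$-Lipschitz Hessian, we obtain the noise-independent lower bound $\Omega(\Delta\min\{L\epsilon^{-2},\sqrt M\epsilon^{-3/2}\})$.

Third, we show that the optimization term of accelerated methods is a statistical barrier for convex population losses (Theorem 3). So the sample complexity bound of Foster et al. (2019) fails, for every estimator, once the individual losses may be nonconvex.

| Result | Access to a sample | Counted | Lower bound | Bounds samples under free reuse as noise $\to0$ |
|---|---|---|---|---|
| Arjevani et al. (2020, 2023) | Local queries | Oracle calls | $\epsilon^{-3}$ to $\epsilon^{-4}$ | No |
| Chen et al. (2026) | Adaptive revisits | Evaluations | $\tilde\Omega(\epsilon^{-3})$ | No |
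| Foster et al. (2019) | Whole function | Samples | $\sigma_g^2/\epsilon^2$ | No |
| **NEW** (Theorem 2) | Whole function | Samples | Equation (3) | Yes |
| **NEW** (Theorem 3, convex $f$) | Whole function | Samples | $\sqrt{LD/\epsilon}$ | Yes |

*Table 1: Lower bounds for reaching gradient norm $\epsilon$. Here $D$ bounds the distance to a minimizer.*

## 3 Related Works

**Oracle lower bounds.** Chain constructions appear in Nesterov (2004). Woodworth and Srebro (2016) and Carmon et al. (2020) made them robust to randomized algorithms. Arjevani et al. (2023) introduced probabilistic zero-chains, and Arjevani et al. (2020) extended them to stochastic higher derivatives. Chen et al. (2026) allow stored samples to be revisited, but charge each evaluation. The chains in our applications are minor variants of these constructions. What is new is the passage from chains to unrestricted estimators.

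**Sample reuse.** Our model is the global stochastic oracle of Foster et al. (2019), which is the closest earlier work. Their lower bound on the number of samples is $\Omega(\sigma_g^2/\epsilon^2)$. The model also covers methods such as nonconvex minibatch-prox (arXiv:2612.46078), to which the bounds of Arjevani et al. (2023) do not formally apply.

**Second-order momentum.** Hessian corrections were studied by Tran and Cutkosky (2022) and Salehkaleybar et al. (2022), and combined with LMO steps by Khirirat et al. (2025). Our upper bound is a tuned form of their arguments and those of Cutkosky and Orabona (2019), and we do not claim it as new. For the spectral norm, Zhang and Lin (2026) prove dimension-dependent oracle lower bounds, and Tao et al. (2026) use a separable embedding similar to ours.

**Adaptive data analysis.** The idea that an accurate answer identifies the samples behind it comes from fingerprinting attacks (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Amir et al. (2021) use iterates that encode the data to make gradient descent overfit. Our estimator sees every loss in advance, so no adversary can react to it. We overcome this with replicated secret sharing (Ito et al., 1987) and biased Fourier expansions (O'Donnell, 2014).

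## 4 Problem Formulation

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]$ over $\mathbb R^d$, where $f$ and all $f_\xi$ are twice continuously differentiable. Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_\star$.

**Assumption 1.** The estimators $\nabla f_\xi$ and $\nabla^2f_\xi$ are unbiased, and for all $x,w$,

$$
\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|_2^2\le\sigma_g^2,\qquad
\mathbb E\|(\nabla^2f_\xi(x)-\nabla^2f(x))w\|_2^2\le\sigma_H^2\|w\|_2^2 .
$$

**Assumption 2.** $f(0)-\inf f\le\Delta$.

**Assumption 3.** $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$ for all $x,y$.

**Assumption 4.** $\|(\nabla^2f(x)-\nabla^2f(y))w\|_\star\le M\|x-y\|\|w\|$ for all $x,y,w$. The value $M=\infty$ means that this assumption is dropped.

These are the assumptions of Khirirat et al. (2025) with $L_1=M_1=0$, so our lower bounds also hold for their relaxed smoothness classes. Let $\bar\rho$ and $\underline\theta$ satisfy $\|x\|_\star\le\bar\rho\|x\|_2$ and $\underline\theta\|x\|_2\le\|x\|$, and set

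$$
\sigma=\bar\rho\,\sigma_g,\qquad \tau=(\bar\rho/\underline\theta)\,\sigma_H. \tag{1}
$$

For the spectral norm on matrices with $q$ rows, we take $\sigma=\sqrt q\,\sigma_g$ and $\tau=q\sigma_H$. The case $q=1$ is the Euclidean norm.

An *estimator* is any measurable, possibly randomized, rule that maps the functions $f_{\xi_1},\dots,f_{\xi_n}$ of $n$ independent samples to a point $\hat x$.

### 4.1 LMO-based Methods with Momentum

Let $s_k\in\arg\min_{\|s\|\le\eta}\langle m_k,s\rangle$ and $x_{k+1}=x_k+s_k$. We consider the update

$$
m_{k+1}=(1-\alpha)m_k+\alpha\nabla f_{\xi_{k+1}}(x_{k+1})+\beta\int_0^1\nabla^2f_{\xi_{k+1}}(x_k+bs_k)s_k\,db. \tag{2}
$$

For $\beta=0$ this is Polyak momentum. For $\beta=1-\alpha$ it is Variant 1 of Khirirat et al. (2025), averaged over its interpolation point. The integral equals a difference of two sample gradients, as in STORM.

### 4.2 Zero-Chains

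For $v\in\mathbb R^T$, let $\operatorname{prog}(v)=\max\{t:|v_t|>1\}$, with $\max\emptyset=0$. Let $v_{\le m}$ be $v$ with all coordinates after the $m$-th set to zero.

**Definition 1.** A pair $\Phi_0,\Phi_1\in C^\infty(\mathbb R^T\times\mathbb R)$ is a *robust zero-chain* of length $T$ and radius $R\ge1$ if, for $z\in\{0,1\}$:

1. $\Phi_z(v,s)=\Phi_z(v_{\le m+z},s)$ whenever $\operatorname{prog}(v)\le m$;
2. $\Phi_z(v,s)=\Phi_z(0,s)$ whenever $s\ge\max\{R^2,\|v\|_2^2\}$.

The associated loss is $\Phi_z(U^\top x,\|x\|_2^2)$, where $U$ has orthonormal columns and $z\sim\mathrm{Bernoulli}(p)$. By the first property, a local query exposes at most one new column of $U$ if $z=1$, and none if $z=0$. By the second, the loss does not depend on $U$ outside a ball, which may be as large as we like. Deterministic chains have $p=1$, and then we take $\Phi_0=0$.

## 5 Sample Complexity with Unrestricted Access

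A zero-chain is not itself hard for an estimator, since one complete loss typically reveals $U$. Our main theorem shows that an arbitrarily small perturbation hides $U$. For a function $h$, write

$$
|h|_x=\max\{|h(x)|,\ \|\nabla h(x)\|_2,\ \|\nabla^2h(x)\|_{2\to2}\}.
$$

**Theorem 1 (Transfer from steps to samples).** Let $(\Phi_0,\Phi_1)$ be a robust zero-chain of length $T$ and radius $R$. Let $p\in(0,1]$, $n\ge1$ and $\zeta,\delta\in(0,1)$. Then there are a dimension $d$ and a random instance $(U,\mathcal D)$, taking finitely many values, with the following properties. The matrix $U\in\mathbb R^{d\times T}$ has orthonormal columns, and $\mathcal D$ is a finitely supported distribution of pairs $\xi=(z,f_\xi)$ with $z\sim\mathrm{Bernoulli}(p)$ and $f_\xi\in C^\infty(\mathbb R^d)$. Write $h_z(x)=\Phi_z(U^\top x,\|x\|_2^2)$.

**(a)** For every instance, $\mathbb E[f_\xi\mid z]=h_z$.

**(b)** For every instance and every $x$, $\ \mathbb E\big[\exp(|f_\xi-h_z|_x^2/\zeta^2)\mid z\big]\le2$.

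**(c)** For every estimator using $n$ samples, with probability at least $1-\delta$ over the instance, the samples and the estimator,

$$
\|\hat x\|_2>R\qquad\text{or}\qquad\operatorname{prog}(U^\top\hat x)\le z_1+\dots+z_n .
$$

Part (c) is the same limit that binds a zero-respecting method which evaluates each sample once. By part (a), every property of the population loss is preserved, including convexity and smoothness of any order.

The proof spreads each column of $U$ over many secret coordinates. A sample reveals the next column except on a tiny set of coordinates, which serves as its watermark. It copies into its answer the watermarks found in the query point, and it refuses to answer if it finds its own. A fixed point carries few watermarks, so almost all samples answer accurately there. A point built from the data, however, carries the watermark of every sample used to reach it. Secret sharing ensures that reading the whole function does not circumvent the refusal.

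To apply Theorem 1, fix $q$ and the spectral norm. Let $n^*$ be the least $n\ge1$ such that, for every number of columns, some estimator guarantees $\mathbb E\|\nabla f(\hat x)\|_\star\le\epsilon$ under Assumptions 1–4.

**Theorem 2 (Nonconvex problems).** There are absolute constants $c,C>0$ such that the following holds. Let $q\ge1$, let $\Delta,L,\sigma_g,\sigma_H,\epsilon>0$, and let $M\in(0,\infty]$. Put $\Lambda=\min\{L/\epsilon,\sqrt{M/\epsilon}\}$, and assume $\Delta\Lambda\ge C\epsilon$. Then

$$
n^*\ \ge\ c\left(\frac{\Delta\Lambda}{\epsilon}+\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\sigma}{\epsilon^3}\min\{\tau,\ \sigma\Lambda\}\right). \tag{3}
$$

Conversely, in any norm and under Assumptions 1–3, one pass of (2) with suitable parameters reaches accuracy $\epsilon$ with at most

$$
C\left(\frac{\Delta L}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\Delta\sigma}{\epsilon^3}\min\Big\{\tau,\ \frac{\sigma L}{\epsilon}\Big\}\right) \tag{4}
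$$

samples. For $M=\infty$, the bounds (3) and (4) agree up to an absolute constant.

The first term of (3) does not depend on the noise. It is the smaller of the iteration counts of gradient descent and of cubic regularization (Nesterov and Polyak, 2006), both with exact derivatives. When $\sigma_g=0$, a single sample determines $\nabla f$. Thus the dimension-free sample complexity is discontinuous at zero noise.

For fixed parameters and small $\epsilon$, both bounds are of order $\Delta\sigma\tau/\epsilon^3$, also when $M$ is finite. So no further information about the samples improves the $\mathcal O(1/K^{1/3})$ rate of second-order momentum. In the spectral norm, the product of the two norm-equivalence factors in (1) is necessary as well.

**Extension to convex problems.** Theorem 1 applies equally to convex chains.

**Theorem 3 (Convex population loss).** There is an absolute constant $c>0$ such that the following holds in the Euclidean norm. For all $L,D,\sigma_g,\sigma_H>0$ and $n\ge1$, there is a dimension in which every estimator using $n$ samples fails on some problem, in the following sense. The problem satisfies Assumptions 1 and 3, $f$ is convex with a minimizer of norm at most $D$, and with probability at least $1/2$,

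$$
f(\hat x)-\min f\ge\frac{cLD^2}{n^2}\qquad\text{and}\qquad\|\nabla f(\hat x)\|_2\ge\frac{cLD}{n^2}.
$$

The sample losses are not required to be convex.

Accelerated stochastic approximation has error $\mathcal O(LD^2/n^2+\sigma_gD/\sqrt n)$ (Lan, 2012). Theorem 3 shows that no amount of computation removes its first term. For stationarity, Foster et al. (2019) prove that $\mathcal O(\sigma_g^2\epsilon^{-2}\log^3(LD/\epsilon))$ samples suffice when every sample loss is convex. When only their mean is convex, $\Omega(\sqrt{LD/\epsilon})$ samples are needed at every positive noise level.

## 6 Conclusion

Lower bounds proved by robust zero-chains are lower bounds on the number of samples, even with unlimited access to each sample and arbitrarily small gradient and Hessian noise. Under Assumptions 1–3, this makes one-pass LMO-based momentum sample-optimal in the Euclidean and spectral norms.

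The results have three limitations. The dimension of our instances is finite but enormous. The noise is controlled at each fixed point and only up to second derivatives. Some such restriction is needed, since one sample suffices if its gradient error is small simultaneously at all points. Finally, for finite $M$, the bounds (3) and (4) need not match when the $\epsilon^{-3}$ term does not dominate.

---

## A Notations

We write $[N]=\{1,\dots,N\}$. "Near $x$" means on some neighborhood of $x$. The notation $|h|_x$ applies on any finite-dimensional Hilbert space, with the norms of that space.

We fix an even $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$.

## B Useful Lemmas on Watermarks

Fix $T,n$ and $R\ge1$, and put $a=1/(48R^2)$. The numbers $\frac12\ge\pi_1\ge\dots\ge\pi_n>0$ and the integer $N$ are chosen later. Elements of $[N]$ are called *identities*.

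**Labels.** A *label* is a set $\omega\subseteq[n]\times[N]$. Its layers are $\omega_j=\{i:(j,i)\in\omega\}$, and $\omega_{n+1}=\emptyset$. Under the measure $\nu$, each pair $(j,i)$ belongs to $\omega$ independently with probability $\pi_j$. The functions

$$
\chi_C(\omega)=\prod_{(j,i)\in C}\frac{\mathbf 1[(j,i)\in\omega]-\pi_j}{\sqrt{\pi_j(1-\pi_j)}},\qquad C\subseteq[n]\times[N],
$$

form an orthonormal basis of $L^2(\nu)$. We write $\hat g(C)=\mathbb E_\nu[g\chi_C]$.

Let $\mathcal C_j$ be the family of sets $C\subseteq[j]\times[N]$ with $|C|\le n^2$ whose layer $C_j$ is nonempty. For these sets, $|\chi_C|\le\pi_j^{-n^2/2}$. Define

$$
\kappa_j=a\,2^{-n^2}\pi_j^{n^2/2},\qquad
A_j(g)=\bigcup\big\{C_j:\ C\in\mathcal C_j,\ |\hat g(C)|\ge\kappa_j\big\}.
$$

Informally, $A_j(g)$ is the set of identities whose watermark is visible in layer $j$ of $g$.

**Lemma 1.** Let $g\ge0$ and $\mathbb E_\nu g\ge a$, and let $K\subseteq[N]$ have at most $n$ elements. Then some label $\omega$ satisfies $g(\omega)>0$ and $K\setminus\omega_j\subseteq A_j(g)$ for all $j\in[n]$.

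*Proof.* Let $E=\{(j,i):i\in K\setminus A_j(g)\}$, so that $|E|\le n^2$. By independence,

$$
\mathbb E_\nu[g\mid\omega\supseteq E]=\sum_{C\subseteq E}\hat g(C)\chi_C(E).
$$

The empty set contributes at least $a$. A nonempty $C\subseteq E$ belongs to $\mathcal C_j$, where $j$ is its highest nonempty layer. Since $C_j$ is disjoint from $A_j(g)$, we have $|\hat g(C)|<\kappa_j$. Its term therefore has absolute value at most $a2^{-n^2}$. There are fewer than $2^{n^2}$ such terms, so the sum is positive. Any $\omega\supseteq E$ with $g(\omega)>0$ has the required property. ∎

**Weights.** For an identity $k$, define

$$
w_k(g,\omega)=\Big(1-\psi\Big(\frac{\mathbb E_\nu g}{2a}\Big)\Big)\,\mathbf 1[k\notin\omega_1]\prod_{j=1}^nw_{k,j}(g,\omega),
\qquad
w_{k,j}(g,\omega)=\prod_{\substack{C\in\mathcal C_j\\ C_j\cap(\omega_{j+1}\cup\{k\})\ne\emptyset}}\psi\Big(\frac{\hat g(C)}{\kappa_j}\Big).
$$

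Then $0\le w_k\le1$, and $w_k(g,\omega)\ne0$ implies

$$
\mathbb E_\nu g\ge a,\qquad k\notin\omega_1,\qquad A_j(g)\cap(\omega_{j+1}\cup\{k\})=\emptyset\ \text{ for all }j\in[n]. \tag{5}
$$

**Readouts.** Let $Y=L^2(\nu;\mathbb R^T)$. The coordinates $y_t(\omega)$ of $y\in Y$ are indexed by *blocks* $b=(t,\omega)$, and we call $t$ the level of $b$. A block is *active* if $|y_t(\omega)|>1/8$. Define

$$
g_0\equiv1,\qquad g_t(\omega)=1-\prod_{t'\ge t}\psi(4y_{t'}(\omega))\quad(t\in[T]).
$$

These functions depend only on the active blocks of $y$ and their values, and they are nonincreasing in $t$. The exact and the watermarked readouts are

$$
v_t(y)=\mathbb E_\nu[y_t],\qquad v^{k,z}_t(y)=\mathbb E_\nu\big[w_k(g_{t-z},\cdot)\,y_t\big].
$$

Both are smooth in $y$ and bounded in absolute value by $\mathbb E_\nu|y_t|$. In particular, $\|v(y)\|_2$ and $\|v^{k,z}(y)\|_2$ are at most $\|y\|_Y$.

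**Profiles.** A *profile* is a set $S\subseteq[N]\times\{0,1\}$ with $1\le|S|\le n$. An identity $k$ is *informative* for $S$ if $(k,1)\in S$. A label $\omega$ *carries* a sequence $(k_1,\dots,k_l)$ of distinct identities occurring in $S$ if $k_j\notin\omega_j$ for all $j\le l$. Every label carries the empty sequence.

Let $\operatorname{rank}_S(\omega)$ be the largest number of informative identities in a sequence carried by $\omega$. The block $(t,\omega)$ is *$S$-open* if $t\le\operatorname{rank}_S(\omega)$, and *$S$-locked* otherwise.

**Lemma 2.** Suppose that $(k,z)\in S$ and that every active block of $y$ is $S$-open. Then $w_k(g_{t-z},\omega')=0$ for every $S$-locked block $(t,\omega')$.

*Proof.* Put $g=g_{t-z}$, and suppose $w_k(g,\omega')\neq0$. By (5), we may apply Lemma 1 with $K$ the set of identities occurring in $S$. Let $\omega$ be the resulting label.

Since $g(\omega)>0$, either $t-z=0$ or some block $(t',\omega)$ with $t'\ge t-z$ is active. In both cases $\omega$ carries a sequence $(k_1,\dots,k_l)$ with at least $t-z$ informative identities. Lemma 1 gives $k_j\in A_j(g)$ for each $j\le l$.

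By (5), $k$ differs from every $k_j$, so $l+1\le|K|\le n$. Also by (5), $k\notin\omega'_1$ and $k_j\notin\omega'_{j+1}$. Hence $\omega'$ carries $(k,k_1,\dots,k_l)$. This sequence has at least $t$ informative identities, so $(t,\omega')$ is $S$-open. ∎

**Lemma 3.** For every $\gamma>0$, one can choose $\pi_1,\dots,\pi_n$ and a constant $B$, all independent of $N$, with the following property. For each $y$ with $\|y\|_Y\le R$, there are $m\in\{0,\dots,T\}$ and a set $\mathcal A$ of at most $B$ identities such that, for all $k$ and $z$:

1. near $y$, we have $\operatorname{prog}(v)\le m$ and $\operatorname{prog}(v^{k,z})\le m$;
2. for $t\in[T]$ with $t\le m+z$, we have $|v^{k,z}_t-v_t|_y\le B$, and $|v^{k,z}_t-v_t|_y\le\gamma$ if $k\notin\mathcal A$.

*Proof.* Let $m$ be the largest index with $\mathbb E_\nu g_m>3a$. It exists because $g_0\equiv1$. For $t>m$, we have $g_t=1$ wherever $|y_t|\ge1/4$. By Cauchy–Schwarz,

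$$
\mathbb E_\nu|y_t|\le\tfrac14+R\sqrt{3a}=\tfrac12 .
$$

The first claim follows by continuity.

Now let $g$ be one of $g_0,\dots,g_m$. Near $y$, the first factor of $w_k(g,\omega)$ equals $1$. Call $C\in\mathcal C_j$ *heavy* if $|\hat g(C)|\ge\kappa_j/3$ at $y$. By Parseval's identity, $\mathcal C_j$ contains at most $9/\kappa_j^2$ heavy sets. The factors of $w_{k,j}$ that belong to other sets equal $1$ near $y$. Let $A'_j$ be the union of the layers $C_j$ over the heavy $C\in\mathcal C_j$.

The value $g(\omega)$ is a fixed function of $y(\omega)\in\mathbb R^T$, whose gradient and Hessian are bounded by a constant $c_T$ depending only on $T$. So the first two derivatives of $y\mapsto\hat g(C)$ have norm at most $c_T\pi_j^{-n^2/2}$ on $Y$. Consequently there is $B_j\ge1$, depending only on $T,n,R,\pi_j$, such that

$$
|A'_j|\le B_j\qquad\text{and}\qquad|w_{k,j}(g,\omega)|_y\le B_j\quad\text{for all }k,\omega .
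$$

Let $E_j$ be the set of labels for which $\omega_{j+1}\cup\{k\}$ meets $A'_j$. For $\omega\notin E_j$, we have $w_{k,j}=1$ near $y$. The product rule gives

$$
|1-w_k(g,\omega)|_y\le u(\omega):=\mathbf 1[k\in\omega_1]+2n\sum_{j=1}^nB_j^2\,\mathbf 1_{E_j}(\omega).
$$

Take $g=g_{t-z}$ and differentiate $v_t-v_t^{k,z}=\mathbb E_\nu[(1-w_k)y_t]$ up to twice. Cauchy–Schwarz yields

$$
|v_t^{k,z}-v_t|_y\le(R+2)\|u\|_{L^2(\nu)} .
$$

For every $k$, the right side is bounded independently of $N$.

Let $\mathcal A$ be the union of the sets $A'_j$ over all $j$ and all $g\in\{g_0,\dots,g_m\}$. Then $|\mathcal A|\le(T+1)\sum_jB_j$. If $k\notin\mathcal A$, then $E_n$ is empty and $\nu(E_j)\le B_j\pi_{j+1}$ for $j<n$. Hence

$$
\|u\|_{L^2(\nu)}\le\sqrt{\pi_1}+2n\sum_{j<n}B_j^{5/2}\sqrt{\pi_{j+1}} .
$$

The constant $B_j$ does not depend on $\pi_{j+1}$. We may therefore choose $\pi_1,\pi_2,\dots$ in turn so that each of these $n$ terms is at most $\gamma/(n(R+2))$. ∎

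## C Proof of Theorem 1

Put $\delta_0=\delta/(2n)$ and $\zeta_0=\delta_0\zeta/2$. Besides the parameters of Appendix B, the construction uses $\lambda\in(0,1)$ and an integer $Q$. The parameters are fixed in the order $\gamma,\ (\pi_j),\ N,\ \lambda,\ Q$.

**Step 1) Building the instance.** For a block $b$, let $\mathcal S_b$ be the set of profiles $S$ for which $b$ is $S$-locked. The coordinates of $x$ are the pairs $(b,s)$ with $s\in[Q]^{\mathcal S_b}$. We use the norm

$$
\|x\|_2^2=\sum_{b=(t,\omega)}\nu(\omega)\sum_sx_{b,s}^2 .
$$

After rescaling the coordinates, this space is the Euclidean space $\mathbb R^d$.

The instance is determined by independent uniform *secrets* $r_S\in[Q]$, one for each profile. A coordinate $(b,s)$ is *true* if $s$ is the restriction of $r$ to $\mathcal S_b$, and *false* otherwise. Each block has exactly one true coordinate.

Let $P_r:\mathbb R^d\to Y$ read the true coordinates, so that $\|P_r\|\le1$. Define $U$ by $U^\top x=v(P_rx)$. Its $t$-th column is the indicator of the true coordinates at level $t$. These columns have unit norm and disjoint supports.

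**Step 2) Defining a regular sample.** Draw $z\sim\mathrm{Bernoulli}(p)$ and an independent uniform identity $k\in[N]$. Then, independently for each profile $S$, form a *shortlist* $V_S\subseteq[Q]$:

- if $(k,z)\notin S$, then $V_S=\{r_S\}$;
- if $(k,z)\in S$, then $V_S$ contains $r_S$, and contains each other element independently with probability $\lambda$.

A coordinate $(b,s)$ is *listed* if $s_S\in V_S$ for all $S\in\mathcal S_b$. True coordinates are always listed. Given $(r,k,z)$, a false coordinate is listed with probability at most $\lambda$.

For a set $I$ of coordinates, define a guess $r^I$ of the secrets. If $I$ contains a listed coordinate $(b,s)$ with $S\in\mathcal S_b$, take the first one in a fixed order and set $r^I_S=s_S$. Otherwise set $r^I_S=\min V_S$. In both cases $r_S^I\in V_S$, so $P_{r^I}$ reads only listed coordinates.

The functions

$$
\varphi_I(x)=\prod_{i\in I}\big(1-\psi(8x_i)\big)\prod_{i\notin I}\psi(8x_i)
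$$

sum to one. Define the regular sample

$$
\tilde f(x)=\sum_I\varphi_I(x)\,\Phi_z\big(v^{k,z}(P_{r^I}x),\ \|x\|_2^2\big).
$$

It is smooth, and it is determined by $k$, $z$ and the shortlists. For $\|x\|_2>R$, the second property in Definition 1 gives $\tilde f(x)=h_z(x)$.

**Step 3) Decoding at a fixed point.** Fix $x$ with $\|x\|_2\le R$. The set $J(x)=\{i:|x_i|\ge1/20\}$ has at most

$$
J_0=400R^2/\min_\omega\nu(\omega)
$$

elements. Let $\mathcal G$ be the event that no false coordinate in $J(x)$ is listed. It fails with probability at most $J_0\lambda$. We claim that on $\mathcal G$, for $x'$ near $x$,

$$
\tilde f(x')=\Phi_z\big(v^{k,z}(P_rx'),\ \|x'\|_2^2\big). \tag{6}
$$

Take $x'$ whose coordinates outside $J(x)$ have absolute value below $1/16$. If $\varphi_I(x')\ne0$, then

$$
\{i:|x'_i|\ge1/8\}\subseteq I\subseteq J(x).
$$

Put $y=P_rx'$ and $y'=P_{r^I}x'$. It suffices to show that $v^{k,z}(y)=v^{k,z}(y')$.

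Call a profile $S$ *missed* if $r^I_S\ne r_S$. A missed profile contains $(k,z)$, since otherwise $V_S=\{r_S\}$. On $\mathcal G$, the listed coordinates in $I$ are exactly the true ones. So, if $S$ is missed, $I$ contains no true coordinate of an $S$-locked block. The true coordinate of every active block of $y$ lies in $I$. Hence every active block of $y$ is $S$-open, and Lemma 2 applies to every missed profile.

Consider a block $b=(t,\omega)$ at which $P_r$ and $P_{r^I}$ read different coordinates. It is $S$-locked for some missed $S$, so it is inactive in $y$. The coordinate read by $P_{r^I}$ is false and listed, so it lies outside $J(x)$. Thus $b$ is inactive in $y'$ as well.

It follows that $y$ and $y'$ give the same functions $g_0,\dots,g_T$, and therefore the same weights. By Lemma 2, the weight $w_k(g_{t-z},\omega)$ vanishes at every block where $y$ and $y'$ differ. This proves (6).

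**Step 4) Bounding the noise.** Apply Lemma 3 at $P_rx$, with $\gamma\le1$. By its first claim and Definition 1, near $x$ we may truncate the readouts in (6) and in $h_z$ to their first $m+z$ coordinates. The derivatives of $\Phi_z$ up to order three are bounded on $\{\|v\|_2\le R,\ 0\le s\le R^2\}$. The second claim of Lemma 3 and the chain rule then give, on $\mathcal G$,

$$
|\tilde f-h_z|_x\le
\begin{cases}C_\Phi\gamma&\text{if }k\notin\mathcal A,\\ B'&\text{if }k\in\mathcal A.\end{cases}
$$

Here $C_\Phi$ depends only on the chain, and $B'$ depends only on the chain and $B$.

Even when $\mathcal G$ fails, near $x$ the sum defining $\tilde f$ has at most $2^{J_0}$ nonzero terms. In each of them, $\varphi_I$ has at most $J_0$ nonconstant factors, and $\|P_{r^I}\|\le1$. The maps $v^{k,z}$ are smooth on the finite-dimensional space $Y$. Hence $|\tilde f-h_z|_x\le B''$ always holds, for a constant $B''$ that may depend on $N$ but not on $\lambda$, $Q$, $r$ or $x$.

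Combining the three cases,

$$
\mathbb E\big[e^{|\tilde f-h_z|_x^2/\zeta_0^2}\mid r,z\big]\le e^{(C_\Phi\gamma/\zeta_0)^2}+\frac BNe^{(B'/\zeta_0)^2}+J_0\lambda\,e^{(B''/\zeta_0)^2}.
$$

Choose $\gamma$ so that the first term is at most $3/2$. Then choose $N$, and after it $\lambda$, so that each remaining term is at most $1/4$. The expectation is now at most $2$ for every $x$. By Jensen's inequality, $\mathbb E[|\tilde f-h_z|_x\mid r,z]\le\zeta_0$.

**Step 5) Removing the bias.** Toss an independent coin. With probability $1-\delta_0$, let $f_\xi=\tilde f$. With probability $\delta_0$, let

$$
f_\xi=h_z+\frac{1-\delta_0}{\delta_0}\big(h_z-\mathbb E[\tilde f\mid r,z]\big).
$$

All expectations here are finite sums, so $f_\xi$ is smooth and (a) holds. In the second case, $|f_\xi-h_z|_x\le\zeta_0/\delta_0=\zeta/2$. Together with Step 4 and $\zeta_0\le\zeta$, this proves (b).

**Step 6) Bounding the progress of an estimator.** With probability at least $1-\delta/2$, all $n$ coins select the regular sample. It therefore suffices to prove (c), with $\delta/2$ in place of $\delta$, for $n$ regular samples.

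Condition on their pairs $(k_l,z_l)$, and let $S$ be the profile formed by these pairs. Condition also on the estimator's randomness, and on the secrets and shortlists of all other profiles. The secret $r_S$ remains uniform, and $\hat x$ is a function of the $n$ shortlists for $S$.

Let $\mathbb P_0$ be the law under which each element of $[Q]$ enters each of these shortlists independently with probability $\lambda$. Given any value of $r_S$, their actual law has density at most $\lambda^{-n}$ with respect to $\mathbb P_0$.

If $\|\hat x\|_2\le R$, let $\mathcal L$ be the set of values $s_S$ over all $(b,s)\in J(\hat x)$ with $S\in\mathcal S_b$. Otherwise let $\mathcal L$ be empty. Since $|\mathcal L|\le J_0$,

$$
\mathbb P(r_S\in\mathcal L)\le\frac{\lambda^{-n}}Q\sum_{i\in[Q]}\mathbb P_0(i\in\mathcal L)\le\frac{J_0\lambda^{-n}}Q .
$$

Choose $Q$ so that this is at most $\delta/2$.

Suppose that $\|\hat x\|_2\le R$ and $|(U^\top\hat x)_t|>1$ for some $t>z_1+\dots+z_n$. Then a true coordinate at level $t$ belongs to $J(\hat x)$. The profile $S$ has at most $z_1+\dots+z_n$ informative identities, so every block at level $t$ is $S$-locked. Hence $r_S\in\mathcal L$. This proves (c). ∎

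## D Proof of Theorem 2

In this appendix and the next, $c$ and $C$ denote absolute constants that may change from line to line. Steps 1–4 use the Euclidean norm, with noise levels $\sigma$ and $\tau$.

**Step 1) Constructing the chain.** We use a one-sided variant of the chain of Carmon et al. (2020), with the noise localized as in Arjevani et al. (2023). Let $b(s)=2+\arctan s$ and $\phi(s)=1-\psi(s/2)$. Fix two further smooth functions:

- $G$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$;
- $\Pi$ is nonincreasing, equals $0$ on $[-1,\infty)$, and has $\Pi'=-1$ on $(-\infty,-2]$.

With $v_0=3$, define

$$
F(v)=\sum_{t=1}^T\big[\Pi(v_t)-G(v_{t-1})b(v_t)\big],\qquad
Z(v)=-\sum_{t=1}^T\psi\Big(\sum_{t'\ge t}\phi(v_{t'})\Big)G(v_{t-1})b(v_t),
$$

and $F_z=F+(z/p-1)Z$.

Suppose $\operatorname{prog}(v)\le m$. Then $\Pi(v_t)=\phi(v_t)=G(v_t)=0$ for $t>m$. So $F$ and $Z$ are unchanged when $v$ is replaced by $v_{\le m+1}$. In $F_0=F-Z$, the term containing $b(v_{m+1})$ cancels. Thus $F_z(v)=F_z(v_{\le m+z})$.

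We have $F\ge-4T$ and $F(0)=-2$. Each summand of $F$ involves two adjacent coordinates and has bounded derivatives of orders one to three. Hence $\|\nabla F\|_2\le C\sqrt T$, and $\nabla^2F$ and $\nabla^3F$ have operator norm at most $C$.

The $t$-th summand of $Z$ vanishes near $v$ unless $v_{t-1}\ge2$ and $\sum_{t'\ge t}\phi(v_{t'})\le1$. Since $\phi=1$ on $[2,\infty)$, at most two indices satisfy both conditions. As $\phi\ge0$, we have $(\phi')^2\le2\|\phi''\|_\infty\phi$. So for these indices the inner sum has bounded gradient, and its Hessian is diagonal and bounded. Therefore $|Z|_v\le C$.

If $\operatorname{prog}(v)<T$, let $j\ge1$ be the first index with $v_j<3$. Then $G(v_{j-1})=1$, and $G'\ge0$ and $b>0$ give

$$
\partial_jF(v)\le\Pi'(v_j)-\frac1{1+v_j^2}\le-\frac1{10}. \tag{7}
$$

**Step 2) Applying Theorem 1.** For $R\ge\sqrt T$, set

$$
\Phi_z(v,s)=\psi(s/R^2)F_z(v)+s/200 .
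$$

This is a robust zero-chain. Theorem 1, with $\delta=1/4$, gives a problem with population loss

$$
f(x)=\psi(\|x\|_2^2/R^2)F(U^\top x)+\|x\|_2^2/200 .
$$

The $i$-th derivative of the cutoff has norm at most $C/R^i$, and $|F(U^\top x)|\le C\sqrt TR$ on its support. So the first term of $f$ has gradient norm at most $C\sqrt T$. Take $R$ to be a large absolute multiple of $\sqrt T$. Then $\|\nabla f(x)\|_2\ge1$ whenever $\|x\|_2^2\ge R^2/2$.

For smaller $x$ with $\operatorname{prog}(U^\top x)<T$, inequality (7) shows that the derivative of $f$ along the $j$-th column of $U$ is at most $-\frac1{10}+\frac3{100}$. Consequently,

$$
\|\nabla f(x)\|_2\ge\tfrac1{20}\qquad\text{if }\|x\|_2>R\text{ or }\operatorname{prog}(U^\top x)<T. \tag{8}
$$

Moreover, $f(0)-\inf f\le4T$. By the estimates above and Theorem 1(b), there is an absolute constant $C_0\ge1$ such that

$$
\|\nabla^2f\|\le C_0,\qquad\|\nabla^3f\|\le C_0,\qquad
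\big(\mathbb E|f_\xi-f|_x^2\big)^{1/2}\le C_0\sqrt{1/p-1}+\zeta .
$$

If $n\le T/(4p)$, Markov's inequality gives $\mathbb P(z_1+\dots+z_n\ge T)\le1/4$. By Theorem 1(c) and (8), every estimator then has $\mathbb E\|\nabla f(\hat x)\|_2\ge1/40$, on average over the instance.

**Step 3) Rescaling.** Let $\ell_0=80C_0/\Lambda$ and $\ell_1=\Delta/(320\epsilon)$. The hypothesis $\Delta\Lambda\ge C\epsilon$ ensures that $\ell_0\le\ell_1$. For $\ell\in[\ell_0,\ell_1]$, choose

$$
T=\Big\lfloor\frac{\ell_1}\ell\Big\rfloor,\qquad
\mu=\frac{\min\{\sigma,\tau\ell\}}{160\epsilon},\qquad
\frac1p=1+\frac{\mu^2}{C_0^2},\qquad
\zeta=\min\{\mu,\tfrac12\}.
$$

Replace $f_\xi$ by $80\epsilon\ell f_\xi(\cdot/\ell)$. The new problem has gap at most $320\epsilon\ell T\le\Delta$. Its gradient and Hessian have Lipschitz constants at most $80C_0\epsilon/\ell\le L$ and $80C_0\epsilon/\ell^2\le M$. Its noise levels are at most $160\epsilon\mu\le\sigma$ and $160\epsilon\mu/\ell\le\tau$.

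For $n\le T/(4p)$, the expected gradient norm is at least $2\epsilon$. Therefore

$$
n^*\ge c\,\frac\Delta{\epsilon\ell}\Big(1+\frac{\min\{\sigma,\tau\ell\}^2}{\epsilon^2}\Big)\qquad\text{for every }\ell\in[\ell_0,\ell_1]. \tag{9}
$$

**Step 4) Collecting the terms.** The choice $\ell=\ell_0$ gives the first term of (3).

For the second term we use the standard two-point argument. On $\mathbb R$, let

$$
f_\xi(x)=\frac{Lx^2}2\pm\frac{4\epsilon z}p\,x,\qquad\frac1p=1+\frac{\sigma^2}{16\epsilon^2},
$$

where the sign is a uniformly random property of the instance. The gradient variance is $\sigma^2$, the Hessian is constant, and the gap is $8\epsilon^2/L\le\Delta$. If $n\le1/(2p)$, then with probability at least $1/2$ all $z_l$ vanish and the output is independent of the sign. So $\mathbb E|f'(\hat x)|\ge2\epsilon$, which gives $n^*\ge c\sigma^2/\epsilon^2$.

For the third term there are three cases.

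- If $\sigma/\tau\le\ell_0$, then (9) at $\ell_0$ gives $c\Delta\sigma^2\Lambda/\epsilon^3$.
- If $\ell_0<\sigma/\tau\le\ell_1$, then (9) at $\ell=\sigma/\tau$ gives $c\Delta\sigma\tau/\epsilon^3$.
- If $\sigma/\tau>\ell_1$, then $\Delta\sigma\tau/\epsilon^3\le320\sigma^2/\epsilon^2$, which the second term covers.

This proves (3) for $q=1$.

**Step 5) Passing to the spectral norm.** For $X\in\mathbb R^{q\times qd}$, let $x_i\in\mathbb R^d$ be the $i$-th group of $d$ entries in row $i$. Given one of the instances above, define

$$
\mathbf f_\xi(X)=\frac1q\sum_{i=1}^qf_\xi(x_i).
$$

The rows of its gradient, and of each Hessian-vector product, have disjoint supports. The nuclear norm of such a matrix is the sum of its row norms. Since $\|x_i\|_2\le\|X\|$, Assumptions 2–4 hold with the same constants. Assumption 1 holds in the Frobenius norm with $\sigma_g=\sigma/\sqrt q$ and $\sigma_H=\tau/q$.

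Each $\hat x_i$ is an estimator for the original problem, and the lower bounds above hold on average over the instance. Hence, for the same sample sizes,

$$
\mathbb E\|\nabla\mathbf f(\hat X)\|_\star=\frac1q\sum_i\mathbb E\|\nabla f(\hat x_i)\|_2\ge2\epsilon .
$$

This proves (3) for all $q$.

**Step 6) Proving the upper bound.** Start at $x_0=0$, and let $m_0$ average $\lceil1/\alpha\rceil$ sample gradients. Write $e_k=m_k-\nabla f(x_k)$. Smoothness and the definition of $s_k$ give

$$
f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|_\star+2\eta\|e_k\|_\star+L\eta^2/2 .
$$

For $\hat x$ uniform among $x_0,\dots,x_{K-1}$, it follows that

$$
\mathbb E\|\nabla f(\hat x)\|_\star\le\frac\Delta{\eta K}+\frac{L\eta}2+2\max_k\mathbb E\|e_k\|_\star. \tag{10}
$$

Set $\alpha=\min\{1,\epsilon^2/(144\sigma^2)\}$ and $K=\lceil4\Delta/(\eta\epsilon)\rceil$.

For $\beta=0$, unrolling the recursion splits $e_k$ into two parts. The first is a weighted sum of martingale differences, with Euclidean second moment at most $\alpha\sigma_g^2$. The second is a geometric sum of gradient increments, with dual norm at most $L\eta/\alpha$. With $\eta=\alpha\epsilon/(8L)$, the right side of (10) is at most $\epsilon$, and

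$$
K\le C\Big(\frac{\Delta L}{\epsilon^2}+\frac{\Delta L\sigma^2}{\epsilon^4}\Big).
$$

If $\alpha=1$, this gives $K\le C\Delta L/\epsilon^2$, which already proves (4).

Suppose $\alpha<1$, and take $\beta=1-\alpha$. Then $e_{k+1}-(1-\alpha)e_k$ has conditional mean zero. Assumption 1 and Jensen's inequality give

$$
\mathbb E\|e_{k+1}\|_2^2\le(1-\alpha)\mathbb E\|e_k\|_2^2+2\alpha^2\sigma_g^2+2\sigma_H^2\eta^2/\underline\theta^2 .
$$

By induction, $\mathbb E\|e_k\|_2^2\le2\alpha\sigma_g^2+2\sigma_H^2\eta^2/(\alpha\underline\theta^2)$. Hence

$$
\mathbb E\|e_k\|_\star\le\sqrt2\,\big(\sigma\sqrt\alpha+\tau\eta/\sqrt\alpha\big).
$$

With $\eta=\min\{\epsilon/(2L),\ \epsilon\sqrt\alpha/(12\tau)\}$, the right side of (10) is at most $\epsilon$, and

$$
K\le C\Big(\frac{\Delta L}{\epsilon^2}+\frac{\Delta\sigma\tau}{\epsilon^3}\Big).
$$

Both methods use at most $K+\lceil1/\alpha\rceil$ samples. Taking the better one gives (4). ∎

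## E Proof of Theorem 3

**Step 1) Constructing the chain.** We flatten Nesterov's quadratic chain near zero, following Woodworth and Srebro (2016). Let $h(0)=h'(0)=0$ and $h''(s)=1-\psi(s/4)$. Then $h$ is even and convex, and it vanishes on $[-2,2]$. It also satisfies

$$
|h'(s)-s|\le4,\qquad0\le s^2/2-h(s)\le4|s|.
$$

Let $T=2n+1$, and let $A$ be large. With $v_0=A$ and $v_{T+1}=0$, define

$$
F(v)=\sum_{t=0}^Th(v_t-v_{t+1}).
$$

This function is convex and $4$-smooth, and $0\le F(v)\le A^2+2\|v\|_2^2$. If $\operatorname{prog}(v)\le m$, the terms with $t>m$ vanish, so $F(v)=F(v_{\le m+1})$. By Jensen's inequality, $F$ is minimized by the vector $v^*$ whose consecutive differences are all equal. Its norm is at most $D_0=A\sqrt{2(n+1)}$.

Suppose $\operatorname{prog}(v)\le n$, and write $d_t=v_t-v_{t+1}$. Then $d_0+\dots+d_n\ge A-1$, and Jensen's inequality gives

$$
F(v)-F(v^*)\ge(n+1)h\Big(\frac{A-1}{n+1}\Big)-2(n+1)h\Big(\frac A{2(n+1)}\Big)=\frac{A^2}{4(n+1)}-\mathcal O(A).
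$$

Also, $h'(d_{n+1})=0$, and $d_t\ge(A-1)/(n+1)$ for some $t\le n$. The partial derivatives $\partial_{t+1}F,\dots,\partial_{n+1}F$ sum to $-h'(d_t)$. Hence $\|\nabla F(v)\|_2\ge h'(d_t)/\sqrt{n+1}$. For sufficiently large $A$, we conclude that

$$
F(v)-F(v^*)\ge\frac{D_0^2}{10(n+1)^2},\qquad\|\nabla F(v)\|_2\ge\frac{D_0}{3(n+1)^2}. \tag{11}
$$

**Step 2) Extending the chain convexly.** Let $H$ vanish on $(-\infty,-1]$ and satisfy $H''=\psi/\int\psi$. Then $H$ is convex, $0\le H'\le1$, $H(s)=s$ for $s\ge1$, and $H(s)\ge s$ everywhere. Put $\varrho=4D_0$ and $W(s)=3s-2\varrho^2$, and define

$$
\Phi_1(v,s)=W(s)+\varrho^2H\Big(\frac{F(v)-W(s)}{\varrho^2}\Big).
$$

If $s\ge\max\{4\varrho^2,\|v\|_2^2\}$, then $F(v)-W(s)\le-\varrho^2$, so $\Phi_1(v,s)=W(s)$. Thus $\Phi_1$ is a robust zero-chain of radius $R=2\varrho$. Apply Theorem 1 with $p=1$ and $\delta=1/2$, and let $f$ be the population loss.

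The expression for $\Phi_1$ is jointly convex and nondecreasing in $F$ and $W$, so $f$ is convex. The factor $H''$ vanishes for $\|x\|_2\ge2\varrho$. Inside that ball, the gradients of $F(U^\top x)$ and $W(\|x\|_2^2)$ have norm at most $C\varrho$. So $f$ is $C_1$-smooth for an absolute constant $C_1$.

Furthermore, $f(x)\ge F(U^\top x)$, with equality when $\|x\|_2\le\varrho/2$. Hence $x^*=Uv^*$ minimizes $f$.

**Step 3) Bounding the errors.** We have

$$
\nabla f(x)=\vartheta\,U\nabla F(U^\top x)+6(1-\vartheta)x
$$

for some $\vartheta\in[0,1]$. If $\vartheta<1$, then $\|x\|_2\ge2D_0\ge2\|x^*\|_2$. In that case, convexity of $F$ gives

$$
\tfrac32\|x\|_2\,\|\nabla f(x)\|_2\ge\langle\nabla f(x),x-x^*\rangle\ge3(1-\vartheta)\|x\|_2^2 .
$$

So $\|\nabla f(x)\|_2\ge2(1-\vartheta)\|x\|_2$ in all cases. The triangle inequality then gives $\vartheta\|\nabla F(U^\top x)\|_2\le4\|\nabla f(x)\|_2$. Considering $\vartheta\ge1/2$ and $\vartheta<1/2$ separately, we obtain

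$$
\|\nabla f(x)\|_2\ge\min\big\{\|\nabla F(U^\top x)\|_2/8,\ 2D_0\big\}.
$$

If $\|x\|_2>R$, then $f(x)-f(x^*)\ge9\varrho^2$ and $\|\nabla f(x)\|_2\ge12\varrho$. Combining these bounds with (11) and Theorem 1(c), with probability at least $1/2$,

$$
f(\hat x)-\min f\ge cD_0^2/n^2,\qquad\|\nabla f(\hat x)\|_2\ge cD_0/n^2 .
$$

**Step 4) Rescaling.** Let $\ell=D/D_0$, and replace $f_\xi$ by $(L\ell^2/C_1)f_\xi(\cdot/\ell)$. The population loss is now $L$-smooth and has a minimizer of norm at most $D$. The scaling does not depend on $\zeta$, so a sufficiently small $\zeta$ ensures Assumption 1. The two lower bounds become $cLD^2/n^2$ and $cLD/n^2$. They hold with probability at least $1/2$ on average over the instance, and therefore for some fixed instance. ∎
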